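\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\KL}{\mathscr{K}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ovl}{\overline}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf Prescribing the Error Distribution in Sequential Estimation of Binomial and Poisson Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we find how many samples a randomized sequential scheme needs if its error in estimating a binomial or Poisson parameter is to have a prescribed distribution, exactly and for every parameter value. Under smoothness and tail conditions on the error density, we determine the locally minimax expected sample size to first order as the scale of the error tends to zero. Exactly normal errors are attainable for a binomial parameter, but early stopping then saves asymptotically less than $19\%$ of Hoeffding's sample size. For an unrestricted Poisson parameter they are unattainable.
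\end{abstract}

\section{Introduction}

The number of samples needed to estimate a binomial or Poisson parameter $\theta$ to a given precision depends on $\theta$ itself, so it is natural to let the data decide when to stop. Chen \cite{Chen} constructed multistage schemes with guarantees of the form
\begin{equation}\label{guar}
\Pr\{|\wh\theta-\theta|<\vep \mid \theta\}\ge 1-\delta \qquad\text{for all }\theta,
\end{equation}
together with versions for relative and mixed errors. Related and later work has reduced the sampling cost by exact computation and by optimal stopping (see, e.g., \cite{ChenF,ChenChen,Frey,YMM}). The guarantee (\ref{guar}) is an inequality, and it concerns one pair $(\vep,\delta)$ chosen in advance. We ask how far it can be strengthened. Its strongest form prescribes the whole distribution of the error:
\begin{equation}\label{real}
\Pr\Big\{\frac{\wh\theta-\theta}{\sigma}\le u \;\Big|\; \theta\Big\}=F(u)\qquad\text{for all } u \text{ and all }\theta .
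\end{equation}
A scheme satisfying (\ref{real}) is said to \emph{realize $F$ at scale $\sigma$}. For continuous $F$, one run of such a scheme gives fixed-width intervals with exactly nominal coverage at all confidence levels.

Stein's two-stage procedure \cite{Stein} realizes a Student distribution when the data are normal. For discrete data, the closest results are those of Huber \cite{HuberB,HuberP}, whose estimators of binomial and Poisson parameters have a parameter-free \emph{relative} error. They rest on the scaling of the Poisson process and produce inverse gamma distributions. For the absolute error of a Poisson mean, \cite{HuberP} uses two phases and a union bound. Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO} studied sub-Gaussian bounds that hold at many confidence levels simultaneously, with a fixed sample size. To our knowledge, the cost of (\ref{real}) has not been determined for binomial or Poisson data.

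We determine this cost to first order as $\sigma\to0$, for smooth densities with regular tails. The answer is an optimization over the ways of writing $F$ as a mixture of normal distributions. We prove a lower bound on the largest expected sample size in any neighborhood of a parameter value, and we construct schemes that attain it at all parameter values at once. For Student errors the cost is $\sigma^{-2}$ times the variance of one observation, whatever the degrees of freedom. For normal errors in the binomial case, the variance $p(1-p)$ is replaced by a function that never falls below $0.2036$.

The lower bound is a sequential relative of the convolution theorems of H\'ajek \cite{Hajek} and Jeganathan \cite{Jeg}, combined with a change of measure. The construction uses a two-stage sample mean most of the time and repairs its distribution on an event of small probability. The repair uses successive Bernstein approximations, an idea taken from the Bernoulli factories of Keane and O'Brien \cite{KO} and Nacu and Peres \cite{NP}.

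Section 2 treats the binomial parameter and Section 3 the Poisson parameter. Section 4 concludes, and the proofs occupy the Appendices.

Our notation is as follows. The samples $X_1,X_2,\dots$ are i.i.d.\ with mean $\theta\in\Theta$ and variance $V(\theta)$. In the binomial case they are Bernoulli, $\Theta=(0,1)$ and $V(\theta)=\theta(1-\theta)$. In the Poisson case, $\Theta=(0,\infty)$ and $V(\theta)=\theta$. We put $K_n=X_1+\dots+X_n$ and $\ovl X_n=K_n/n$. The Kullback--Leibler divergence of the distribution with mean $y$ from that with mean $\theta$ is $\KL(y,\theta)$. A \emph{scheme} consists of a stopping time $\n$, almost surely finite for every $\theta$, and a real-valued estimator based on the first $\n$ samples. Both may use auxiliary randomness, and the estimator may fall outside $\Theta$. The centered normal density with variance $s$ is $\phi_s$, and $G$ is a standard normal variable. The letters $c$ and $C$ denote positive constants that may change from line to line, and $o(1)$ refers to $\sigma\to0$.

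\section{Estimation of Binomial Parameter}

In this section we write $p$ for $\theta$. The results involve the function
\[
W(p)=\sup_{0<q<1,\; q\ne p}\ \frac{(q-p)^2}{2\KL(p,q)},\qquad 0\le p\le1 ,
\]
which is continuous and satisfies $\max\{p(1-p),\,0.2036\}\le W(p)\le\frac14$ (Lemma \ref{LW}). A \emph{representation} of $F$ is a random pair $(M,T)$ in $\R\times(0,\infty)$, independent of $G$, such that $M+G/\sqrt T$ has distribution $F$. We define
\[
\TT(F)=\inf \E[T],
\]
where the infimum is over all representations of $F$ and equals $\infty$ if there is none.

\subsection{Control of Error Distribution}

The cost of prescribing the distribution of the error is given by our main result.

\begin{theorem}\label{T1}
Let $F$ have a positive, three times continuously differentiable density $f$. Suppose that $|f^{(j)}(u)|\le B(1+|u|)^Bf(u)$ for some $B\ge1$, all $u$ and $j=1,2,3$, and that
\[
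b=\lim_{|u|\to\infty}\frac{-2\ln f(u)}{u^2}
\]
exists and is finite. Define
\[
\CC_F(p)=\inf\ \E\big[\max\{\,p(1-p)\,T,\ b\,W(p)\,\}\big],
\]
the infimum being over all representations of $F$.

(I) For any schemes realizing $F$ at scales $\sigma\to0$, any $p_0\in(0,1)$ and any neighborhood $J\subseteq(0,1)$ of $p_0$,
\[
\liminf_{\sigma\to0}\ \sup_{p\in J}\ \sigma^2\,\E[\n\mid p]\ \ge\ \CC_F(p_0).
\]

(II) If $\TT(F)<\infty$, then $\CC_F$ is continuous on $[0,1]$, and there are schemes realizing $F$ at scale $\sigma$ such that $\sigma^2\,\E[\n\mid p]\le\CC_F(p)+o(1)$ uniformly in $p\in(0,1)$.
\end{theorem}

If $\TT(F)=\infty$, the lower bound in (I) is infinite. The first entry of the maximum comes from separating $p$ from values at distance of order $\sigma$. The second comes from values at a fixed distance, which matter when the tails of $F$ are Gaussian. For heavier tails we have $b=0$ and $\CC_F(p)=p(1-p)\TT(F)$. The constant $\TT(F)$ can often be evaluated by the next theorem.

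\begin{theorem}\label{T2}
Every distribution $F$, with characteristic function $\wh F$, satisfies
\[
\TT(F)\ge\int_0^\infty\omega\,|\wh F(\omega)|\,d\omega .
\]
If $F$ has a representation of the form $(0,T_0)$, then both sides equal $\E[T_0]$.
\end{theorem}

The Student, logistic and Laplace distributions have representations of this form \cite{AM}. The table compares $\TT(F)$ with the Fisher information of the location family of $F$, which is the constant suggested by the information inequality.
\[
\begin{array}{l|c|c}
F & \TT(F) & \text{Fisher information}\\ \hline
\text{Student, $\nu$ degrees of freedom} & 1 & (\nu+1)/(\nu+3)\\
\text{logistic} & \frac{7}{2\pi^2}\sum_{k\ge1}k^{-3}=0.426\ldots & 1/3\\
\text{Laplace} & \infty & 1
\end{array}
\]
Thus Cauchy errors cost twice what the Fisher information suggests, and Laplace errors cannot be realized with $O(\sigma^{-2})$ samples uniformly on any interval.

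To return to (\ref{guar}), fix $\nu$ and $\delta$, let $F$ be the Student distribution with upper $\delta/2$ quantile $t_{\nu,\delta/2}$, and take $\sigma=\vep/t_{\nu,\delta/2}$. Then (\ref{guar}) holds with equality for every $p$, and
\[
\E[\n\mid p]\le\frac{t_{\nu,\delta/2}^2\;p(1-p)+o(1)}{\vep^2}.
\]
For $\nu>1$ the estimator is also unbiased.

\subsection{Control of Absolute Error at All Confidence Levels}

The last stage of the scheme in Theorem 1 of \cite{Chen} is sized by Hoeffding's inequality \cite{Hoeffding}. With $\lceil1/(4\sigma^2)\rceil$ samples, that inequality shows that the sample mean satisfies
\begin{equation}\label{subg}
\Pr\Big\{|\wh p-p|\ge\sigma\sqrt{2\ln(2/\delta)}\;\Big|\;p\Big\}\le\delta\qquad\text{for all }\delta\in(0,1)\text{ and all }p .
\end{equation}
The following theorem tells how much early stopping can save if (\ref{subg}) is to be kept.

\begin{theorem}\label{T3}
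Any schemes satisfying (\ref{subg}) obey $\liminf_{\sigma\to0}\sigma^2\,\E[\n\mid p]\ge W(p)$ for every $p\in(0,1)$. Conversely, there are schemes for which $\wh p-p$ is exactly normal with mean $0$ and variance $\sigma^2$ for every $p$, so that (\ref{subg}) holds, and for which $\sigma^2\,\E[\n\mid p]\to W(p)$ uniformly in $p\in(0,1)$.
\end{theorem}

Since $W\ge0.2036$, the asymptotic saving over Hoeffding's sample size is below $19\%$, however small $p$ may be. On the other hand, exact normality costs no more, to first order, than the inequality (\ref{subg}).

\subsection{Control of Absolute and Relative Errors}

The mixed criterion of Theorems 4 and 5 of \cite{Chen} requires $|\wh\theta-\theta|<\max\{\vep_a,\vep_r\theta\}$. For this criterion, no distribution can be prescribed with an expected sample size that is finite everywhere.

\begin{theorem}\label{T4}
In either the binomial or the Poisson case, let $\vep_a,\vep_r>0$ and $\theta^*=\vep_a/\vep_r\in\Theta$. If the distribution of $(\wh\theta-\theta)/\max\{\vep_a,\vep_r\theta\}$ is the same for all $\theta$, then $\E[\n\mid\theta^*]=\infty$.
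\end{theorem}

\section{Estimation of Poisson Parameter}

We now write $\lambda$ for $\theta$. As in Theorem 6 of \cite{Chen}, no upper bound on $\lambda$ is assumed. This excludes Gaussian tails altogether, while smooth densities with at least exponential tails are governed by the same constant as before.

\begin{theorem}\label{T5}
(I) For any distribution $F$, any schemes realizing $F$ at scales $\sigma\to0$, any $\lambda_0>0$ and any neighborhood $J\subseteq(0,\infty)$ of $\lambda_0$,
\[
\liminf_{\sigma\to0}\ \sup_{\lambda\in J}\ \sigma^2\,\E[\n\mid\lambda]\ \ge\ \lambda_0\,\TT(F).
\]

(II) Let $F$ have a positive, three times continuously differentiable density $f$ with $|f^{(j)}|\le Bf$ for some $B\ge1$ and $j=1,2,3$. Then $\TT(F)<\infty$, and there are schemes realizing $F$ at scale $\sigma$ such that
\[
\sigma^2\,\E[\n\mid\lambda]\le\lambda\,\TT(F)+(1+\lambda)\,o(1),
\]
where $o(1)$ is uniform in $\lambda\in(0,\infty)$.

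(III) For every scheme there are $c,C>0$ such that $\sup_\lambda\Pr\{\wh\lambda-\lambda\le-x\mid\lambda\}\ge ce^{-Cx}$ for all $x\ge0$. In particular, no scheme has normal errors or satisfies the Poisson analogue of (\ref{subg}).
\end{theorem}

Statement (II) covers the Student and logistic distributions. Statement (III) is close in spirit to the Poisson example of \cite{DLLO}, which concerns a fixed sample size.

\section{Conclusion}

The absolute-error guarantees of \cite{Chen} can be strengthened to an exact identity for the whole error distribution. Under the conditions of Theorems \ref{T1} and \ref{T5}, we have found the least cost of doing so, to first order and in the locally minimax sense. Our schemes are randomized and have unbounded sample sizes. We have not quantified the $o(1)$ terms, so their efficiency at moderate precision remains to be studied.

\appendix

\section{Proof of Theorem 1}

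Lemmas \ref{LW}--\ref{Lbayes} give the lower bound and Lemmas \ref{Lnormal}--\ref{Lrepair} give the construction. Lemmas written in terms of $\theta$ hold in both the binomial and the Poisson case, and they will be used again for Theorem \ref{T5}.

\begin{lemma}\label{LW}
The function $W$ is continuous on $[0,1]$, and $\max\{p(1-p),0.2036\}\le W(p)\le\frac14$.
\end{lemma}

\begin{proof}
Taylor's formula in the first argument gives
\begin{equation}\label{taylor}
\KL(p,q)=(p-q)^2R(p,q),\qquad R(p,q)=\int_0^1\frac{(1-t)\,dt}{V(q+t(p-q))}.
\end{equation}
By concavity of $V$, the integrand is at most $1/V(q)$. Hence $R$ is continuous on $[0,1]\times(0,1)$, and $1/(2W(p))=\inf_qR(p,q)$. We have $R(p,q)\ge\int_0^1(1-t)(q+t)^{-1}dt\to\infty$ as $q\to0$, uniformly in $p$, and likewise as $q\to1$. The infimum can therefore be taken over a fixed compact interval, so $W$ is continuous.

From $V\le\frac14$ we get $R\ge2$ and $W\le\frac14$. From $R(p,p)=1/(2V(p))$ we get $W\ge V$. Finally, $R(\cdot,\frac57)$ is convex, so on $[0,\frac12]$ it is largest at an endpoint. On that interval,
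\[
W(p)\ge\min\Big\{\frac{25}{98\ln(7/2)},\ \frac{9}{196\ln(49/40)}\Big\}>0.2036 .
\]
The symmetry $W(p)=W(1-p)$ covers the other half.
\end{proof}

\begin{lemma}\label{Lfar}
Let $b>0$. Suppose that binomial schemes indexed by $\sigma$ satisfy
\[
\limsup_{\sigma\to0}\ \sigma^2\ln\sup_p\Pr\{|\wh p-p|\ge d\mid p\}\le-bd^2/2\qquad\text{for every }d>0 .
\]
If $p_0\in(0,1)$ and $0<a<bW(p_0)$, then $\Pr\{\sigma^2\n\le a\mid p\}\to0$ uniformly in a neighborhood of $p_0$.
\end{lemma}

\begin{proof}
By the definition of $W$, there are $q\ne p_0$ and $0<d<|q-p_0|/2$ such that $[p_0-d,p_0+d]\subset(0,1)$ and
\[
a\KL(p,q)+2d\le b\,(|q-p_0|-2d)^2/2\qquad\text{for }|p-p_0|\le d .
\]
For such $p$, let $\Lambda_n$ be the log-likelihood ratio of $p$ to $q$ after $n$ samples. Under $p$, it is a random walk with drift $\KL(p,q)$ and uniformly bounded steps. Consider the event
\[
E=\{\sigma^2\n\le a,\ \ |\wh p-p|\le d,\ \ \sigma^2\Lambda_{\n}\le a\KL(p,q)+d\}.
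\]
The hypothesis and Kolmogorov's maximal inequality give $\Pr\{\sigma^2\n\le a\mid p\}\le\Pr\{E\mid p\}+o(1)$ uniformly. A change of measure gives
\[
\Pr\{E\mid p\}\le e^{(a\KL(p,q)+d)/\sigma^2}\Pr\big\{|\wh p-q|\ge|q-p_0|-2d\mid q\big\}\le e^{-(d-o(1))/\sigma^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lbayes}
Let $J$ be a neighborhood of $\theta_0\in\Theta$. Suppose that, along a sequence $\sigma\to0$, some schemes realize $F$ and satisfy $\sup_{\theta\in J}\sigma^2\E[\n\mid\theta]\le A<\infty$. Then $F$ has a representation with $V(\theta_0)\E[T]\le A$. Moreover, this representation satisfies $V(\theta_0)T\ge a$ almost surely for every $a$ such that $\Pr\{\sigma^2\n\le a\mid\theta\}\to0$ uniformly near $\theta_0$.
\end{lemma}

\begin{proof}
Make $\theta$ random. In the binomial case, give it the beta distribution with parameters $\theta_0/\sigma$ and $(1-\theta_0)/\sigma$. In the Poisson case, give it the gamma distribution with shape $\theta_0/\sigma$ and rate $1/\sigma$. Given the observed samples and the auxiliary randomness, $\theta$ is again beta or gamma, with mean $\mu=(K_{\n}+\theta_0/\sigma)/\nu$, where $\nu=\n+1/\sigma$. Since $\theta\to\theta_0$ in $L^2$, also $\mu\to\theta_0$ in $L^2$. Put
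\[
M_\sigma=\frac{\wh\theta-\mu}{\sigma},\qquad T_\sigma=\frac{\sigma^2\nu}{V(\mu)},\qquad G_\sigma=(\mu-\theta)\sqrt{\frac{\nu}{V(\mu)}} .
\]
Then $Z_\sigma=M_\sigma+G_\sigma/\sqrt{T_\sigma}=(\wh\theta-\theta)/\sigma$ has distribution $F$.

Standardized beta and gamma distributions tend to the normal distribution as their smallest shape parameter tends to infinity. The posterior shape parameters are at least the prior ones. Hence the conditional distribution function of $G_\sigma$ tends to that of $G$, uniformly in its argument and in the data.

Since $\E[\sigma^2\n\,\mathbf 1\{\theta\in J\}]\le A$, the variables $T_\sigma$ are bounded in probability. For $z,t>0$, conditioning on the data gives
\[
\Pr\{T_\sigma\le t\}\le\Pr\{|Z_\sigma|>z\}+z\sqrt t+o(1).
\]
Thus $T_\sigma$ is tight in $(0,\infty)$, and consequently $M_\sigma$ is tight. Along a subsequence, $(M_\sigma,T_\sigma,G_\sigma)$ converges in distribution to $(M,T,G)$, with $G$ independent of $(M,T)$. This is a representation of $F$. Also $\sigma^2\n\,\mathbf 1\{\theta\in J\}$ converges in distribution to $V(\theta_0)T$. Fatou's lemma and the portmanteau theorem now give the two assertions.
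\end{proof}

The next two lemmas produce exact distributions at a cost of the right order. The first uses the familiar Poisson device for simulating an exponential acceptance probability (see, e.g., \cite{BPR}).

\begin{lemma}\label{Lnormal}
In the binomial case, for every $s>0$ there is a scheme whose output is normal with mean $p$ and variance $s$, and for which $\E[\n\mid p]\le C(1+1/s)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Draw $x$ from the density proportional to $\phi_1(x)e^{\max\{x,0\}}$. Take a Poisson number of samples, with mean $|x|$, and accept $x$ if all of them equal $\mathbf 1\{x>0\}$. Repeat until acceptance. Given $x$, the acceptance probability is $e^{px-\max\{x,0\}}$, so the accepted value has density $\phi_1(x-p)$. The expected number of samples is $e^{-p^2/2}\int|x|\phi_1(x)e^{\max\{x,0\}}dx\le C$. Average $\lceil1/s\rceil$ independent outputs, and add independent normal noise to bring the variance up to $s$.
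\end{proof}

\begin{lemma}\label{Lfactory}
Let $h(\theta,\cdot)$, $\theta\in\ovl\Theta$, be positive probability densities on $\R$ or on $\{0,1\}$, three times continuously differentiable in $\theta$. Suppose that $0<r\le1$ and
\begin{equation}\label{smooth}
|\partial_\theta^jh|\le r^{-j}h,\qquad j=1,2,3 .
\end{equation}
Then there is a scheme whose output has density $h(\theta,\cdot)$ for every $\theta$, and for which $\E[\n\mid\theta]\le C(1+\theta)r^{-2}$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
We suppress the second argument of $h$. Let $A_nh(\theta)=\E[h(\ovl X_n)\mid\theta]$. This density can be sampled with $n$ observations. Assume $nr^2\ge3$. Differentiating the binomial or Poisson probabilities, and writing finite differences as averages of derivatives, we obtain for $0\le j\le3$
\[
(A_nh)^{(j)}(\theta)=a_j\,\E[h^{(j)}(Y_j)],\qquad Y_j=\frac{K+U_1+\dots+U_j}{n}.
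\]
Here the $U_i$ are independent and uniform on $[0,1]$. In the binomial case, $K=K_{n-j}$ and $a_j=n(n-1)\cdots(n-j+1)/n^j$. In the Poisson case, $K=K_n$ and $a_j=1$. In both cases $1-3/n\le a_j\le1$ and $|Y_j-\ovl X_n|\le3/n$.

Put $Z=(|\ovl X_n-\theta|+3/n)/r$ and $v=(1+\theta)/(nr^2)$. By (\ref{smooth}), $h(y)\le h(\theta)e^{|y-\theta|/r}$. Therefore
\[
|h^{(j)}(Y_j)-h^{(j)}(\theta)|\le r^{-j}h(\theta)(e^Z-1)\quad(j\le2),\qquad |h'''(Y_3)|\le r^{-3}h(\theta)e^Z .
\]
We have $\E[Z^2]\le Cv$. The bound $\E[e^{z(\ovl X_n-\theta)}]\le e^{\theta z^2/n}$ for $|z|\le n$ gives $\E[e^{2Z}]\le Ce^{4v}$. By the Cauchy--Schwarz inequality, $\E[e^Z-1]+3/n\le\epsilon(v)$, where $\epsilon(v)=C\sqrt v\,e^{2v}$. Hence
\begin{equation}\label{bern}
|(A_nh-h)^{(j)}|\le r^{-j}h\,\big(\epsilon(v)+2\cdot\mathbf 1\{j=3\}\big),\qquad 0\le j\le3 .
\end{equation}

Let $Q\ge32$ and $N=\lceil Qr^{-2}\rceil$. In the binomial case put $Ah=A_Nh$, for which $v\le2/Q$. In the Poisson case put
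\[
Ah=\sum_{k\ge0}q_k(\theta)A_{(k+1)N}h,\qquad q_k(\theta)=\Pr\{X_1=k\mid\theta\}.
\]
This means that one preliminary sample selects the sample size. Let $\epsilon_k=\epsilon\big(\frac{1+\theta}{Q(k+1)}\big)$, which decreases in $k$. Since $q_k'=q_{k-1}-q_k$ and $\Pr\{X_1<\theta/2\}\le e^{-\theta/8}$, we have for $0\le i\le3$
\[
\sum_k|q_k^{(i)}|\,\epsilon_k\le2^i\sum_kq_k\epsilon_k\le8\Big[\epsilon\Big(\frac2Q\Big)+e^{-\theta/8}\epsilon\Big(\frac{1+\theta}{Q}\Big)\Big]\le\frac{C}{\sqrt Q}.
\]
Let $\beta=2^{-9}$. By (\ref{bern}) and Leibniz's rule, we can fix an absolute constant $Q$ so that in both cases
\[
|(Ah-h)^{(j)}|\le\tfrac12\beta r^{-j}h\quad(j=0,1,2),\qquad|(Ah-h)'''|\le3r^{-3}h .
\]

Define $h_1$ by $h=(1-\beta)Ah+\beta h_1$, that is, $h_1=h+(1-\beta)(h-Ah)/\beta$. Then $h_1\ge h/2$, so $h_1$ is again a family of positive probability densities. Moreover, $|h_1^{(j)}|\le3r^{-j}h_1$ for $j=1,2$, and $|h_1'''|\le8\beta^{-1}r^{-3}h_1=(16/r)^3h_1$. Thus $h_1$ satisfies (\ref{smooth}) with $r/16$ in place of $r$.

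Iteration writes $h$ as a mixture with weights $(1-\beta)\beta^i$, $i\ge0$. Its $i$-th component can be sampled at expected cost at most $C(1+\theta)256^ir^{-2}$. Since $256\beta=\frac12$, the lemma follows.
\end{proof}

We turn to the efficient part of the construction. In the binomial case let $H_t(\theta)=\max\{tV(\theta),bW(\theta)\}$, where $b\ge0$. In the Poisson case let $b=0$ and $H_t(\theta)=t\theta$. We write $u=(x-\theta)/\sigma$, and derivatives in $\theta$ are taken with $x$ fixed.

\begin{lemma}\label{Lmain}
Fix $b<t_0\le t_1$, $\eta>0$ and $D>0$. There is $\gamma>0$ with the following property. Let $\psi(u)=e^{-(b+\gamma)u^2/2}$ in the binomial case and $\psi(u)=e^{-D|u|}$ in the Poisson case. For all small $\sigma$ and all $t\in[t_0,t_1]$, there is a two-stage procedure that either fails or outputs a number $x$, with subprobability density $\sigma^{-1}g_t(\theta,x)$, such that
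\begin{align}
\sigma^2\E[\n\mid\theta]&\le H_t(\theta)+\eta(1+\theta),\label{cost}\\
\big|\partial_\theta^j[g_t(\theta,x)-\phi_{1/t}(u)]\big|&\le o(1)\,\sigma^{-j}\psi(u),\qquad j=0,1,2,3,\label{approx}
\end{align}
uniformly in $t\in[t_0,t_1]$, $\theta\in\ovl\Theta$ and $x\in\R$.
\end{lemma}

\begin{proof}
\emph{Moving away from the boundary.} Let $0<\alpha<\frac14$. In the binomial case, flip each sample with probability $\alpha$. In the Poisson case, keep each counted event with probability $1-2\alpha$ and add an independent Poisson count with mean $\alpha$. The mean becomes $\alpha+(1-2\alpha)\theta$. Apply the same affine map to $x$, and multiply $\sigma$ by $1-2\alpha$. This leaves $u$ and $\sigma\partial_\theta$ unchanged.

The functions $H_t$, $t\le t_1$, are equicontinuous in the binomial case and linear in the Poisson case. So, for a small enough fixed $\alpha$, it suffices to prove (\ref{cost}) with $3\alpha$ in place of $\eta$, and (\ref{approx}), for $\theta$ in $[\alpha,1-\alpha]$ or $[\alpha,\infty)$ respectively. In this range $V(\theta)\asymp1+\theta$. From now on constants may depend on $\alpha,b,t_0,t_1,D$. Take $\gamma=\min\{\alpha,(t_0-b)/2\}$, so that
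\begin{equation}\label{phib}
|\phi_{1/t}^{(j)}(u)|\le Ce^{-cu^2}\psi(u),\qquad0\le j\le4 .
\end{equation}

\emph{The procedure.} Let $L=\ln(1/\sigma)$. Take $n_0=\lceil1/\sigma\rceil$ samples, with mean $\wt\theta$. Then take
\[
n=\big\lceil\sigma^{-2}\big(H_t(\wt\theta)+2\alpha(1+\wt\theta)\big)\big\rceil
\]
new samples, with mean $y$, and put $\tau=n\sigma^2$. Call $y$ \emph{admissible} if
\[
\alpha(1+y)\le\tau-H_t(y)\le3\alpha(1+y).
\]
For admissible $y$ we have $\tau\asymp1+y$, and $s(y)=1/t-V(y)/\tau$ lies in $[c,C]$. If $y$ is admissible, draw $w$ from $\phi_{s(y)}$, and output $x=y+\sigma w$ provided that $|w|\le L$. In all other cases the procedure fails.

The cost satisfies $\sigma^2\E[\n\mid\theta]\le\E[H_t(\wt\theta)]+2\alpha(1+\theta)+O(\sigma)\le H_t(\theta)+3\alpha(1+\theta)$ for small $\sigma$. The function $g_t$ is the average over the first stage of
\begin{equation}\label{sum}
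g_{t,n}(\theta,x)=\sum_y\Pr\{\ovl X_n=y\mid\theta\}\ \phi_{s(y)}\Big(\frac{x-y}{\sigma}\Big),
\end{equation}
where the sum is over admissible $y$ with $|x-y|\le L\sigma$. Put $v=(y-\theta)/\sigma$, so that $|u-v|\le L$.

\emph{Derivatives.} For a term of (\ref{sum}), let $l(\theta)=\ln\Pr\{\ovl X_n=y\mid\theta\}$. Then $l'=n(y-\theta)/V(\theta)$. Since $\tau\le C(1+y)\le CV(\theta)(|u|+L)$, we have
\[
|l'|\le C\sigma^{-1}(|u|+L)^2,\qquad |l^{(j)}|\le C\sigma^{-2}(|u|+L)^2\quad(j=2,3,4).
\]
The range of summation in (\ref{sum}) does not depend on $\theta$. The first-stage probabilities satisfy $\sum_k|\partial_\theta^i\Pr\{K_{n_0}=k\mid\theta\}|\le(2n_0)^i$, and for fixed $x$ only finitely many $k$ contribute. Leibniz's rule gives
\begin{equation}\label{der}
|\partial_\theta^jg_t|\le C\sigma^{-j}(|u|+L)^8\sup_ng_{t,n},\qquad0\le j\le4 .
\end{equation}

\emph{The range $|u|\ge L^2$.} All $y$ in (\ref{sum}) lie on one side of $\theta$. If there are any, Chernoff's bound gives $g_{t,n}\le Ce^{-n\KL(y,\theta)}$, where $y$ is the one nearest to $\theta$. In the binomial case, admissibility and $W\le\frac14$ give
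\[
n\KL(y,\theta)\ge\frac{\tau v^2}{2W(y)}\ge\frac{(b+4\alpha)v^2}{2}.
\]
In the Poisson case, the analogue of (\ref{taylor}) gives $\KL(y,\theta)\ge(y-\theta)^2/(2\max\{y,\theta\})$. Since $\max\{y,\theta\}\le(1+y)(1+\sigma|v|)$, we get
\[
n\KL(y,\theta)\ge\frac{\alpha v^2}{2(1+\sigma|v|)}\ge\frac\alpha4\,|v|\min\{|v|,1/\sigma\}.
\]
As $|v|\ge(1-1/L)|u|$, in both cases $\sup_ng_{t,n}\le Ce^{-|u|}\psi(u)$ for small $\sigma$. With (\ref{phib}) and (\ref{der}), this proves (\ref{approx}) for $|u|\ge L^2$.

\emph{The range $|u|\le2L^2$.} If the sum (\ref{sum}) is not empty, then $s_0=V(\theta)/\tau\asymp1$, $nV(\theta)\ge c\sigma^{-2}$, and $s(y)=1/t-s_0+O(\sigma L^2)$. By Stirling's formula,
\[
\Pr\{\ovl X_n=y\mid\theta\}=\frac{1+O(\sigma L^6)}{n\sigma}\,\phi_{s_0}(v)\qquad\text{for }|v|\le3L^2 .
\]
The values of $v$ form a lattice with spacing $1/(n\sigma)=O(\sigma)$. Each term of (\ref{sum}) is therefore $1+O(\sigma L^6)$ times the integral of $\phi_{s_0}(v)\phi_{1/t-s_0}(u-v)$ over its lattice cell. The integral over the whole line is $\phi_{1/t}(u)$. Hence
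\begin{equation}\label{upper}
\sup_ng_{t,n}\le(1+O(\sigma L^6))\,\phi_{1/t}(u).
\end{equation}

Suppose next that $|u|\le L/2$. By Chebyshev's inequality, with probability $1-O(\sigma)$ the first stage makes every $y$ with $|y-\theta|\le2L\sigma$ admissible. The cells then cover the set $|u-v|\le L-1$. As a function of $u-v$, the normalized integrand is a normal density with mean between $0$ and $u$ and variance at most $1/t_0$. The cells thus miss a fraction $O(e^{-cL^2})$ of the integral, and $g_t=(1+O(\sigma L^6))\phi_{1/t}(u)$. For $L/2\le|u|\le2L^2$ we use (\ref{phib}) and (\ref{upper}) instead. Altogether, by (\ref{der}), the difference $E=g_t-\phi_{1/t}(u)$ satisfies
\[
|E|\le C\sigma^{1/2}\psi(u),\qquad|\partial_\theta^4E|\le C\sigma^{-4}L^{16}\psi(u)\qquad\text{for }|u|\le2L^2 .
\]

On an interval of length $\ell$, Taylor's formula and the equivalence of norms on cubic polynomials give $\|E^{(j)}\|_\infty\le C(\ell^{-j}\|E\|_\infty+\ell^{4-j}\|E^{(4)}\|_\infty)$. Given $\theta$ with $|u|\le L^2$, apply this to a parameter interval of length $\ell=\sigma^{9/8}$ containing $\theta$. On it $\psi(u)$ varies by a bounded factor. We obtain $|\partial_\theta^jE|\le C\sigma^{1/8}L^{16}\sigma^{-j}\psi(u)$ for $j\le3$, which is (\ref{approx}) in the remaining range.
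\end{proof}

Say that a function $h\ge0$ with integral $\|h\|$ has \emph{price} $P$ if, for all small $\sigma$, some scheme realizes the density $h/\|h\|$ at scale $\sigma$ with
\[
\|h\|\,\sigma^2\,\E[\n\mid\theta]\le P(1+\theta)\qquad\text{for all }\theta .
\]
The zero function has price $0$. By randomizing between schemes, a sum of functions with prices $P_1$ and $P_2$ has price $P_1+P_2$.

\begin{lemma}\label{Lrepair}
Let $f$ satisfy the conditions of Theorem \ref{T1} in the binomial case, or of Theorem \ref{T5}(II) in the Poisson case, and let $f$ have a finite price. Suppose that
\[
f(u)=\int\phi_{1/t}(u-m)\,\pi(dm,dt)+f_0(u),
\]
where $\pi$ is a measure with compact support in $\R\times(b,\infty)$ and $f_0\ge0$ has price $\eta>0$. Then for all small $\sigma$ there is a scheme realizing $F$ at scale $\sigma$ with
\[
\sigma^2\E[\n\mid\theta]\le\int H_t(\theta)\,\pi(dm,dt)+3\eta(1+\theta)\qquad\text{for all }\theta .
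\]
\end{lemma}

\begin{proof}
Fix $0<\xi<1$. With probability $(1-\xi)\|f_0\|$, run the scheme for $f_0$. With probability $(1-\xi)\pi(dm,dt)$, run the procedure of Lemma \ref{Lmain} with parameter $t$ and $D=B+1$, and add $\sigma m$ to its output. With the remaining probability $\xi$, and also whenever that procedure fails, go to a correction step.

The output obtained without correction has subprobability density $\sigma^{-1}(1-\xi)(f(u)+\Delta)$, where
\[
\Delta(\theta,x)=\int\big[g_t(\theta,x-\sigma m)-\phi_{1/t}(u-m)\big]\,\pi(dm,dt).
\]
The derivatives of $1/f$ up to order three are bounded by $C(1+|u|)^{3B}/f(u)$. The product of this bound with $\psi(u-m)$ is bounded, uniformly on the support of $\pi$. In the binomial case this follows from the definition of $b$, and in the Poisson case from $f(u)\ge f(0)e^{-B|u|}$. By (\ref{approx}), therefore, $|\partial_\theta^j(\Delta/f(u))|\le o(1)\sigma^{-j}$ for $j\le3$, uniformly in $\theta$ and $x$.

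The part of the target density that is still missing equals
\[
\sigma^{-1}\big[\xi f(u)-(1-\xi)\Delta\big]=2\xi\,\sigma^{-1}f(u)\,a(\theta,x),\qquad a=\frac12-\frac{1-\xi}{2\xi}\cdot\frac{\Delta}{f(u)} .
\]
For small $\sigma$ we have $\frac14\le a\le\frac34$ and $|\partial_\theta^ja|\le\frac14\sigma^{-j}$ for $j=1,2,3$. For each $x$, Lemma \ref{Lfactory} with $r=\sigma$ then supplies a coin with success probability $a(\theta,x)$.

The correction step is rejection sampling with fresh samples. Draw $x$ by a scheme of finite price for $f$, accept it if the coin succeeds, and otherwise repeat. The accepted value has the normalized missing density. The probability of reaching the correction step is exactly the integral of the missing density. Hence the whole scheme realizes $F$.

That probability is at most $2\xi$, and each trial succeeds with probability at least $\frac14$. So the correction adds at most $C\xi(1+\theta)\sigma^{-2}$ to the expected sample size, where $C$ depends only on $f$. Choose $\xi$ with $C\xi\le\eta$, and add the price of $f_0$ and the bound (\ref{cost}).
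\end{proof}

We can now assemble the proof of Theorem \ref{T1}. For (I), let $A$ be a finite number exceeding the left side. The hypothesis of Lemma \ref{Lbayes} holds along a sequence $\sigma\to0$, so there is a representation with $V(p_0)\E[T]\le A$. If $b>0$, the tail condition on $f$ gives the hypothesis of Lemma \ref{Lfar}, and hence $V(p_0)T\ge bW(p_0)$ almost surely. If $b=0$, this inequality is trivial. Thus $\CC_F(p_0)\le V(p_0)\E[T]\le A$, which proves (I).

For (II), continuity of $\CC_F$ in $(0,1)$ follows from
\[
\CC_F(p')\le\CC_F(p)\max\{V(p')/V(p),\,W(p')/W(p)\}.
\]
At the endpoints it follows from $bW\le\CC_F\le bW+V\,\TT(F)$.

Take any representation with $\E[T]<\infty$, and let $\eta>0$. With $G'$ an independent standard normal variable, put
\begin{equation}\label{shift}
T'=\max\{T,b\}+\eta,\qquad M'=M+G'\sqrt{1/T-1/T'} .
\end{equation}
This is another representation, and $H_{T'}\le H_T+\eta$ because $V\le W\le\frac14$. By Lemma \ref{Lnormal}, for any Borel set $S$ the part of $f$ contributed by $\{(M',T')\in S\}$ has price $C\,\E[(1+T')\mathbf 1\{(M',T')\in S\}]$. In particular, $f$ has a finite price. Let $\pi$ be the distribution of $(M',T')$ restricted to a compact rectangle in $\R\times[b+\eta,\infty)$, so large that the rest of $f$ has price $\eta$. For small $\sigma$, Lemma \ref{Lrepair} gives a scheme realizing $F$ with
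\begin{equation}\label{onerep}
\sigma^2\E[\n\mid p]\le\E[H_T(p)]+7\eta\qquad\text{for all }p .
\end{equation}

The best representation may depend on $p$. By continuity and compactness, there are finitely many representations $(M_i,T_i)$ with $\E[T_i]<\infty$ such that the continuous functions $\Gamma_i(p)=\E[H_{T_i}(p)]$ satisfy $\min_i\Gamma_i\le\CC_F+\eta$ on $[0,1]$. Take $\lceil1/\sigma\rceil$ preliminary samples, with mean $\wt p$. Choose $i$ to minimize $\Gamma_i(\wt p)$, and run the corresponding scheme (\ref{onerep}) on fresh samples. The combined scheme realizes $F$, because each of its branches does. By uniform continuity and Chebyshev's inequality, it satisfies $\sigma^2\E[\n\mid p]\le\CC_F(p)+8\eta+o(1)$ uniformly in $p$. Letting $\eta$ tend to zero sufficiently slowly with $\sigma$ proves (II). \qed

\section{Proof of Theorem 2}

For any representation,
\[
|\wh F(\omega)|=\big|\E[e^{i\omega M-\omega^2/(2T)}]\big|\le\E[e^{-\omega^2/(2T)}],
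\]
with equality if $M=0$. Multiply by $\omega$ and integrate over $(0,\infty)$. Since $\int_0^\infty\omega e^{-\omega^2/(2T)}d\omega=T$, we obtain $\int_0^\infty\omega|\wh F(\omega)|\,d\omega\le\E[T]$, again with equality if $M=0$. Both assertions follow. \qed

\section{Proof of Theorem 3}

Condition (\ref{subg}) gives $\Pr\{|\wh p-p|\ge d\mid p\}\le2e^{-d^2/(2\sigma^2)}$ for all $d>0$ and all $p$. By Lemma \ref{Lfar} with $b=1$, we have $\Pr\{\sigma^2\n\le a\mid p\}\to0$ whenever $0<a<W(p)$. This proves the lower bound.

The standard normal distribution satisfies the conditions of Theorem \ref{T1} with $b=1$, and it has the representation $(0,1)$. Since $V\le W$, we get $\CC_F=W$. Theorem \ref{T1}(II) therefore gives schemes with exactly normal errors and $\sigma^2\E[\n\mid p]\le W(p)+o(1)$ uniformly in $p$. For any scheme with these errors, Wald's identity and the data-processing inequality give
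\[
\E[\n\mid p]\,\KL(p,q)\ge\frac{(p-q)^2}{2\sigma^2}\qquad\text{for all }p,q\in(0,1).
\]
Hence $\sigma^2\E[\n\mid p]\ge W(p)$ for all $\sigma$ and $p$, and the convergence is uniform. \qed

\section{Proof of Theorem 4}

The proof rests on a differentiability property of stopped experiments.

\begin{lemma}\label{Ldiff}
Suppose that $\E[\n\mid\theta^*]<\infty$. For every event $E$ determined at termination, $\Pr\{E\mid\theta\}$ is differentiable at $\theta^*$. Moreover, $|\Pr\{E\mid\theta^*+h\}-\Pr\{E\mid\theta^*\}|\le C|h|$ for small $h$, uniformly in $E$.
\end{lemma}

\begin{proof}
Let $R_h$ be the likelihood ratio of $\theta^*+h$ to $\theta^*$ at termination, and take expectations under $\theta^*$. Then $\E[R_h]=1$, and Wald's identity gives
\[
\E[(\sqrt{R_h}-1)^2]=2\,\E[1-\sqrt{R_h}]\le-\E[\ln R_h]=\E[\n]\,\KL(\theta^*,\theta^*+h)=O(h^2).
\]
The variables $Y_h=(\sqrt{R_h}-1)/h$ converge almost surely as $h\to0$ and are bounded in $L^2$, so they converge in $L^1$. Hence $(R_h-1)/h=2Y_h+hY_h^2$ converges in $L^1$, which gives both assertions.
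\end{proof}

To deduce Theorem \ref{T4}, let $F$ be the common distribution function and suppose that $\E[\n\mid\theta^*]<\infty$. For any real $u$ and small $h$,
\[
\Pr\{\wh\theta\le\theta^*+\vep_au\mid\theta^*+h\}=
\begin{cases}
F(u-h/\vep_a)&\text{for }h\le0,\\[2pt]
F\big((\vep_au-h)/(\vep_a+\vep_rh)\big)&\text{for }h\ge0 .
\end{cases}
\]
The first line and Lemma \ref{Ldiff} show that $F$ is Lipschitz. Wherever $F'(u)$ exists, the one-sided derivatives at $h=0$ are $-F'(u)/\vep_a$ and $-(1+\vep_ru)F'(u)/\vep_a$. By Lemma \ref{Ldiff} they are equal. Thus $F'=0$ almost everywhere and $F$ is constant, which is impossible. \qed

\section{Proof of Theorem 5}

Statement (I) follows from Lemma \ref{Lbayes}.

For (II), apply Lemma \ref{Lfactory} to the family $\sigma^{-1}f((x-\lambda)/\sigma)$ with $r=\sigma/B$. This shows that $f$ has a finite price, and so $\TT(F)<\infty$ by (I). Lemma \ref{Lnormal} is not available here, and we need another way to obtain the decomposition required by Lemma \ref{Lrepair}.

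Fix $\eta>0$. By (\ref{shift}) with $b=0$, there is a representation with $T\ge\eta$ and $\E[T]\le\TT(F)+2\eta$. For $0<\kappa\le1$ and any function $h$, write $\wt h=h*\phi_{\kappa^2}$. In the rest of this argument, constants depend only on $B$. From $|f^{(j)}|\le Bf$ and $f(u+v)\le f(u)e^{B|v|}$ we get
\[
|(f-\wt f)^{(j)}|\le C\kappa f\quad(j=0,1,2),\qquad|(f-\wt f)'''|\le Cf .
\]
Let $0<\beta<\frac12$, choose $\kappa$ with $C\kappa\le\beta/4$, and let $0<\rho\le\beta/4$. Choose a compact set $S\subset\R\times(0,\infty)$ with $\Pr\{(M,T)\notin S\}\le\rho$. Let $f_S$ be the part of $f$ contributed by $S$, and put $h=f-f_S$. Then
\[
f=(1-\beta)\wt{f_S}+f_1+f_2,\qquad f_1=(\beta-\rho)f+(1-\beta)(f-\wt f),\qquad f_2=(1-\beta)\wt h+\rho f .
\]

The function $f_1$ has integral at most $\beta$. It satisfies $f_1\ge\beta f/2$, $|f_1'|+|f_1''|\le C\beta f$ and $|f_1'''|\le Cf$. Lemma \ref{Lfactory} applies to its normalized location family with $r=c\beta^{1/3}\sigma$. So $f_1$ has price $C\beta^{1/3}$.

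The function $f_2$ has integral at most $2\rho$. Let $\mathrm{He}_j$ be the $j$-th Hermite polynomial. Since $0\le h\le f$, H\"older's inequality gives, for $j\le3$,
\[
|\wt h^{(j)}(u)|\le\kappa^{-j}\,\E\big[h(u-\kappa G)\,|\mathrm{He}_j(G)|\big]\le C\kappa^{-j}\,\wt h(u)^{3/4}f(u)^{1/4}\le C\kappa^{-j}\rho^{-1/4}f_2(u).
\]
Lemma \ref{Lfactory} applies with $r=c\kappa\rho^{1/4}\sigma$. So $f_2$ has price $C\kappa^{-2}\rho^{1/2}$.

Choosing first $\beta$, then $\kappa$, and then $\rho$ small, we give $f_0=f_1+f_2$ the price $\eta$. The remaining term $(1-\beta)\wt{f_S}$ is a normal mixture whose mixing measure $\pi$ has compact support in $\R\times(0,\infty)$. Smoothing replaces each $t$ by $t/(1+\kappa^2t)\le t$, so $\int t\,d\pi\le\TT(F)+2\eta$. For all small $\sigma$, Lemma \ref{Lrepair} gives a scheme realizing $F$ with
\[
\sigma^2\E[\n\mid\lambda]\le\lambda\,\TT(F)+5\eta(1+\lambda)\qquad\text{for all }\lambda>0 .
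\]
Letting $\eta$ tend to zero sufficiently slowly with $\sigma$ proves (II).

For (III), choose $N$ and $z\ge1$ such that the event $E=\{\n\le N,\ \wh\lambda\le z\}$ has probability at least $\frac12$ when $\lambda=1$. For $\lambda\ge1$, the likelihood ratio of $\lambda$ to $1$ is $\lambda^{K_{\n}}e^{-\n(\lambda-1)}$, which is at least $e^{-N\lambda}$ on $E$. Taking $\lambda=z+x$, we obtain
\[
\Pr\{\wh\lambda-\lambda\le-x\mid\lambda\}\ge\Pr\{E\mid\lambda\}\ge\tfrac12e^{-N(z+x)} ,
\]
as required. \qed

\end{document}
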